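# A Sharp Accuracy Threshold for the Mean Partition in Ensembles with Many Small, Equal Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard proof that the mean partition of a cluster ensemble converges to the ground truth assumes that the ground truth is the mean of the generating distribution. We ask when this assumption holds for the label noise model of Topchy, Law, Jain and Fred, with the Hamming distance after optimal re-labeling. There are $k\to\infty$ true clusters of equal size $m$, and each label is correct with probability $p$. For every fixed integer $r\ge1$ and $(k^{r-1}\log k)^{1/r}\ll m\ll k^{r/(r+1)}$, we determine a critical accuracy $p_c\gg 1/k$, including its leading constant. A constant factor above $p_c$, the true partition is the unique mean. A constant factor below $p_c$, every mean misclassifies all but a vanishing fraction of the objects. Thus experts far better than random can produce an almost entirely wrong consensus, even in an infinite ensemble. The exponent of $p_c$ is a discontinuous function of the exponent of $m$, with infinitely many jumps.

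## 1 Introduction

A common way to combine clusterings is to return their mean partition, which has the smallest total distance to the members of the ensemble. Topchy, Law, Jain and Fred [12] gave two arguments for such combinations. The first treats each member as a copy of the truth with noisy, permuted labels. It shows that plurality voting succeeds if the re-labeled experts are better than random, and it controls the re-labeling when the label accuracy satisfies $p>1/2$. The second proves exponential convergence of the mean partition, assuming that the truth minimizes the expected distance to a member (Equation (11) of [12]). The two arguments meet at the Hamming distance after optimal re-labeling, for which every mean is a plurality vote of the members aligned to it (see also [10]).

To our knowledge, later work has not determined when the noise model of the first argument satisfies the assumption of the second. B. J. Jain proved convergence to the set of population means under weak conditions [8], and convergence to the truth for competent members confined to a small ball [9]. Independent label noise is not so confined. The closest work is that of Zhou, Dudeja and Amini [13], who study the same noise model and formulate the same mean. Their guarantees concern algorithms built on association matrices, which avoid the re-labeling. Means are known to be biased in other settings, such as quotients of Hilbert spaces [3] and partitions under a pair-counting distance [11]. Those results do not locate a threshold for the present model.

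The difficulty is that the objective is the expected value of a random assignment problem. It must be compared over all partitions, including those that differ from the truth in one object. We reduce it to a sparse assignment problem governed by multiple birthday coincidences.

Our main result concerns $k\to\infty$ true clusters of equal size $m$, where, for a fixed integer $r\geq 1$,

$$k^{r-1}\log k=o(m^r),\qquad m^{r+1}=o(k^r). \tag{1}$$

Define $L$, $\tau_r$ and $p_c$ by

$$L=\big((r+1)!\,k^r\big)^{\frac1{r+1}},\qquad \tau_r=\sup_{0<x<1}\frac{x}{(-\log(1-x)-x)^{1/(r+1)}},\qquad \frac{(mp_c)^{r+1}}{(r+1)!}=\tau_r\frac mL . \tag{2}$$

For every fixed $\xi\in(0,1)$ we prove the following.

- If $p\ge(1+\xi)p_c$, the truth is the unique population mean for all large $k$ (Theorem 5.3).
- If $1/k<p\le(1-\xi)p_c$, every population mean misclassifies a fraction $1-o(1)$ of the objects. Moreover, the probability that the truth is a sample mean tends to zero, uniformly in the ensemble size (Theorem 4.1).

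For example, $\tau_1=\sqrt2$, so

$$p_c=\sqrt2\,m^{-1/2}k^{-1/4}\qquad\text{when }\log k\ll m\ll\sqrt k .$$

Under (1), the mean partition therefore tolerates accuracies far below $1/2$, but fails well before the chance level $1/k$.

We use the following notation. The true partition of the $n=km$ objects is $C=\{G_1,\dots,G_k\}$. Candidates range over the set $\mathbb P$ of partitions with at most $k$ parts, called *blocks*. The results also hold, with the same proofs, if exactly $k$ blocks are required. Limits are taken as $k\to\infty$, with $m$ and $p$ depending on $k$, and inequalities are asserted for large $k$. We write $z_+=\max(z,0)$. The standard concentration inequalities we use can be found in [2].

## 2 The mean partition under label noise

Section 2.1 describes the model, and Section 2.2 expresses the mean through contingency tables. Section 2.3 treats large clusters, where no failure of the above kind occurs.

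### 2.1 Partition generation model

Each object independently keeps its true label with probability $p>1/k$, and takes each other label with probability $q=(1-p)/(k-1)$. The label names are then permuted at random, which has no effect on distances. The ensemble consists of $N$ independent partitions generated in this way.

Put $\theta=p-q$ and $h=m\theta$. Equivalently, an object is *informed* with probability $\theta$, in which case it takes its true label. Otherwise its label is uniform on $\{1,\dots,k\}$.

Two objects share a label with probability $\theta^2+(1-\theta^2)/k$ if they lie in the same true cluster, and $(1-\theta^2)/k$ otherwise. Thresholding the co-association matrix therefore recovers $C$ as $N\to\infty$ for every $p>1/k$. The failure proved below is a property of the mean partition and does not come from a lack of information.

### 2.2 Definitions

Let $Q$ be a family of at most $k$ disjoint sets of objects. Its contingency table against a noisy labeling $Y$ has a row for each $S\in Q$ and a column for each label $b$. The entry $w_{Sb}$ counts the objects of $S$ with label $b$. Write $w_{Sb}=A_{Sb}+Z_{Sb}$, where $A$ counts informed objects and $Z$ counts the others. The rows are independent.

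For $\rho\ge0$, let $W_\rho(Q)$ be the maximum weight of a matching between rows and columns, with weights $(w_{Sb}-\rho)_+$. Put

$$F_\rho(Q)=E\,W_\rho(Q),\qquad g_\rho(S)=E\max_b\,(w_{Sb}-\rho)_+ .$$

The Hamming distance after optimal re-labeling is $d(P,Y)=n-W_0(P)$. A *population mean* is thus a maximizer of $F_0$ on $\mathbb P$. A *sample mean* minimizes the sum of distances to the $N$ members.

Adding a row $S$ increases $F_\rho$ by at most $g_\rho(S)$. Also $W_0\le\rho k+W_\rho$. Hence

$$F_0(P)\le\rho k+F_\rho(P)\le\rho k+\sum_{S\in P}g_\rho(S). \tag{3}$$

We often use the union bound $\Pr(X\ge i)\le(EX)^i/i!$ for a sum $X$ of independent indicators.

### 2.3 A simple case: large clusters

This case needs only concentration, and we include it for comparison.

**Proposition 2.1.** *If $m/(k\log k)\to\infty$ and $p\ge(1+\xi)/k$ for a fixed $\xi>0$, then $C$ is the unique population mean for large $k$.*

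*Proof.* Here $\theta\ge\xi/k$, $p=O(\theta)$ and $h=\omega(\log k)$. For a block $S$ of size $s$, put $u=\max_b|S\cap G_b|$ and $D=s+m-2u=\min_b|S\triangle G_b|$.

The entry $w_{Sb}$ has mean $sq+\theta|S\cap G_b|$ and variance $O(\theta s)$. By Bernstein's inequality, all entries of the row are within $\theta(s+m)/36$ of their means, except with probability $2ke^{-\Omega(h)}$. If $D\ge m/4$, then $s+m\le D+2m\le9D$, so this deviation is at most $\theta D/4$. If $D<m/4$, the same event makes the column attaining $u$ the largest in the row. In both cases

$$g_0(S)\le sq+\theta u+\theta D/4+2nke^{-\Omega(h)}.$$

Pad $P$ with empty blocks until it has $k$ blocks, and sum. This gives $F_0(P)\le np-\frac\theta4\sum D+o(\theta)$. If $P\ne C$, then $\sum D\ge1$, whereas $F_0(C)\ge np$. ∎

## 3 Analysis of the contingency table

From now on we assume (1). Then $m\to\infty$, $m=o(L)$, $L=o(k)$, $mp_c\to0$ and $kp_c\to\infty$. Call a cell *heavy* if its entry exceeds $r$. The number $L$ is the classical birthday scale [4] at which a row of pure noise acquires a heavy cell.

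Section 3.1 estimates $g_r$ for one block. Section 3.2 shows that the first inequality in (3) is essentially an equality for $\rho=r$ and suitable partitions.

### 3.1 A single block

Put $B=r+2$ and $\Lambda=\lfloor k^{(r+1)/(r+2)}\rfloor$. Note that $L=o(\Lambda)$.

**Lemma 3.1.** *We have $E\max_bZ_{Sb}\le B\lceil|S|/\Lambda\rceil$. For a fixed column $b$ and at most $k$ rows of size at most $2m$, we have $E\max_SZ_{Sb}\le B$. Both bounds hold conditionally on the set of informed objects.*

*Proof.* Nonnegative integers satisfy $\max z_i\le r+1+\sum\binom{z_i}{r+2}$. For a row of size at most $\Lambda$, the sum has mean at most $\Lambda^{r+2}/k^{r+1}\le1$. A larger row can be split into such pieces. For a column, the sum has mean at most $k(2m/k)^{r+2}\le1$. ∎

For the rest of this section, suppose $h\le H$ for a constant $H$. Define

$$f(u)=E(\mathrm{Bin}(u,\theta)-r)_+,\qquad\varepsilon=f(m),\qquad\delta=(m/L)^{r+1}=\frac{k(m/k)^{r+1}}{(r+1)!},\qquad c_1=e^{-2H}.$$

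For $u\le m$,

$$e^{-2h}\tbinom u{r+1}\theta^{r+1}\le\Pr(\mathrm{Bin}(u,\theta)=r+1)\le f(u)\le\tbinom u{r+1}\theta^{r+1}. \tag{4}$$

Thus $h^{r+1}\le K\varepsilon$ for a constant $K=K(H,r)\ge1$. If $h\to0$, then $\varepsilon\sim h^{r+1}/(r+1)!$. We also have

$$f(\lambda m)\le\varepsilon\big(\lambda-c_1\lambda(1-\lambda)\big)\qquad(\lambda m\in\{0,\dots,m\}). \tag{5}$$

To see this, condition on the number $A$ of informed objects among $m$ objects. Let $A'$ be the number among a fixed subset of size $\lambda m$. By convexity, $E[(A'-r)_+\mid A]\le\lambda(A-r)_+$. When $A=r+1$, the left side is at most $\lambda^{r+1}\le\lambda^2$. That event has probability at least $c_1\varepsilon$ by (4), which proves (5).

For a nonempty set $S$, drop the row index and write

$$s=|S|,\quad s_b=|S\cap G_b|,\quad t=\frac sm,\quad t_b=\frac{s_b}m,\quad x=t\varepsilon,\quad y=\frac sL,\quad M=\max_b(A_b-r)_+ .$$

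By (5),

$$EM\le\sum_bf(s_b)\le x-c_1\varepsilon\sum_bt_b(1-t_b). \tag{6}$$

**Lemma 3.2.** *Let $h\le H$. Every sequence of nonempty sets $S$ satisfies the following.*

(a) $g_r(S)\le O(1+\sqrt x)+o(y)$.

(b) *If $x+y=O(1)$, then* $g_r(S)\le EM+y^{r+1}+o((x+y)^2)$.

(c) *If $x+y=O(1)$ and $h\to0$, then $g_r(S)$ and the probability that row $S$ has a heavy cell both equal*

$$1-\exp\Big(-\sum_bf(s_b)-y^{r+1}\Big)+o(1).$$

*In this case also $E\max_b(w_b-r)_+^2=O(x+y)$.*

*Proof.* (a) For integers $z\ge0$,

$$(z-r)_+^2\le\tbinom z{r+1}+2\tbinom z{r+2}. \tag{7}$$

Together with (4) and (6), this gives $EM^2\le(1+2h)\sum_b\binom{s_b}{r+1}\theta^{r+1}=O(x)$. Now use $g_r(S)\le EM+E\max_bZ_b$ and Lemma 3.1.

(b) Call a set *monochromatic* if all its objects receive the same label. Let $T$ count the monochromatic $(r+1)$-subsets of $S$ that have an uninformed member. Since

$$(w_b-r)_+-(A_b-r)_+\le\tbinom{w_b}{r+1}-\tbinom{A_b}{r+1},$$

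we have $g_r(S)\le EM+ET$.

Subsets with no informed member contribute $\binom s{r+1}(1-\theta)^{r+1}k^{-r}$ to $ET$. This is at most $y^{r+1}$, and it equals $y^{r+1}+o(1)$. Subsets with $i$ informed members, $1\le i\le r$, contribute at most

$$\sum_b(\theta s_b)^i(s/k)^{r+1-i}\le th^i(s/k)^{r+1-i}=(th^{r+1})^{\frac i{r+1}}\big(t(s/k)^{r+1}\big)^{\frac{r+1-i}{r+1}}.$$

Here $th^{r+1}=O(x)$, and $t(s/k)^{r+1}=(r+1)!\,y^{r+2}L/(mk)=o(y^{r+2})$. The contribution is therefore $o((x+y)^{r+2-i})=o((x+y)^2)$.

(c) Let $U$ count all monochromatic $(r+1)$-subsets of $S$. By (4) and the proof of (b),

$$EU=\sum_bf(s_b)+y^{r+1}+o(1),\qquad EU=O(x+y).$$

Put $v=\max_bEw_b\le h+s/k=o(1)$. The expected number of monochromatic $(r+1+i)$-subsets is at most $v^iEU$.

Let $E_I$ be the event that the $(r+1)$-subset $I$ is monochromatic. It is independent of the family of events indexed by subsets disjoint from $I$. The Chen–Stein bound [1, Theorem 1] therefore gives

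$$|\Pr(U=0)-e^{-EU}|\le\sum_{I\cap J\ne\emptyset}\Pr(E_I)\Pr(E_J)+\sum_{I\cap J\ne\emptyset,\ I\ne J}\Pr(E_I\cap E_J).$$

The first sum is at most $(r+1)v^rEU$. The second is $O(vEU)$, because $E_I\cap E_J$ makes $I\cup J$ monochromatic. Finally,

$$0\le\max_b(w_b-r)_+-\mathbf 1\{U>0\}\le\sum_b\tbinom{w_b}{r+2},$$

and the right side has mean $o(1)$. The second moment bound follows from (7). ∎

### 3.2 Completing the matching

The next proof adapts the Erdős–Rényi argument for perfect matchings [7].

**Lemma 3.3.** *Let $h\le H$. Suppose that $P$ has exactly $k$ blocks, all of size between $\zeta m$ and $L/\zeta$, for a fixed $\zeta>0$. Then $W_0(P)=rk+W_r(P)$ with probability $1-k^{-\omega(1)}$. Consequently $F_0(P)=rk+F_r(P)-k^{-\omega(1)}$.*

*Proof.* At least $k/2$ blocks have size at most $2m$. Each of these has no heavy cell with probability at least $(1-\theta)^{2m}(1-2^{r+1}\delta)\ge e^{-4H}/2$. So, except with probability $e^{-\Omega(k)}$, at least $c_0k$ rows have no heavy cell, where $c_0=e^{-4H}/8$.

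Call $(S,b)$ *ordinary* if $S\cap G_b=\emptyset$. Every row and every column has $o(k)$ cells that are not ordinary. Call an ordinary cell *usable* if its entry equals $r$.

In a row of size $s$, the number of ordinary entries that are at least $r$ has mean $(1+o(1))k(s/k)^r/r!$. By (1), this is $\omega(\log k)$. The number of ordinary entries exceeding $r$ has a mean of smaller order. Occupancy numbers of independent balls are negatively associated, so Chernoff bounds apply to both counts [6]. Hence, except with probability $k^{-\omega(1)}$, every row has at least $e_0$ usable cells, for some $e_0=\omega(\log k)$.

Now reveal the entries that are not ordinary, the positions and values of the heavy cells, and the number of usable cells in each row. Assume that the two likely events above hold. The rows remain independent. By symmetry, the usable cells of each row form a uniform subset, of the revealed size, of its ordinary non-heavy cells.

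Using the revealed data, fix a matching of heavy cells attaining $W_r(P)$. It leaves an $R\times R$ subtable unmatched, with $R\ge c_0k$. By optimality, this subtable has no heavy cell.

Suppose the subtable has no perfect matching of usable cells. By Hall's theorem, it contains a rectangle without usable cells whose side lengths sum to $R+1$. There are at most $2k^{2i}$ such rectangles with shorter side $i$. Each contains at least $ic_0k/4$ ordinary cells. The usable cells of a row miss $z$ specified cells of this kind with probability at most $e^{-ze_0/k}$. The failure probability is therefore at most

$$\sum_{i\ge1}2k^{2i}e^{-ic_0e_0/4}=k^{-\omega(1)}.$$

Otherwise the matching extends to one of weight $rk+W_r(P)$ in the original table. The claim about expectations follows because $0\le rk+W_r-W_0\le rk$. ∎

## 4 Consensus below the critical accuracy

Let $p\le(1-\xi)p_c$. Then $h\to0$, and $\varepsilon L/m\le(1-\xi)\tau_r$ by (2) and (4). It suffices to argue along subsequences on which $\varepsilon L/m\to\tau\in[0,\tau_r)$. We first construct a competitor to $C$, and then describe every partition that does as well.

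### 4.1 A partition better than the truth

Define

$$\psi(y)=\frac{1-\exp(-\tau y-y^{r+1})}{y},\qquad y>0.$$

Its limits at $0$ and $\infty$ are $\tau$ and $0$. It also takes a value above $\tau$. This is clear if $\tau=0$. Otherwise, (2) supplies $x\in(0,1)$ with $(x/\tau)^{r+1}>-\log(1-x)-x$, which says that $\psi(x/\tau)>\tau$. So $\psi$ attains a maximum $\psi^*>\tau$ at some $y^*>0$.

Fix $\zeta\in(0,1)$, and put $t^*=\lfloor y^*L/m\rfloor$ and $\ell=\lfloor(1-\zeta)k/t^*\rfloor$. Then $\ell\sim(1-\zeta)n/(y^*L)=o(k)$. Form $P^*$ as follows:

1. Make $\ell$ large blocks, each a union of $t^*$ true clusters.
2. Divide the remaining objects as evenly as possible into $k-\ell$ small blocks. These have size $(\zeta+o(1))m$.

By Lemma 3.2(c), each large row has a heavy cell with probability $y^*\psi^*+o(1)$.

Few of these cells share a column. In column $b$, the cell of the large block containing $G_b$, if there is one, is heavy with probability at most $(h+O(L/k))^{r+1}=O(m/L)$. For each other large block, the probability is $O(1/k)$. These probabilities sum to $O(m/L)$. Hence the expected number of pairs of heavy cells in large rows that share a column is $O(km^2/L^2)=o(n/L)$.

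Choose one heavy cell from each large row that has one, and keep one chosen cell in each column that occurs. This gives

$$F_r(P^*)\ge\big((1-\zeta)\psi^*-o(1)\big)\frac nL . \tag{8}$$

By Lemma 3.3, $F_0(P^*)=rk+F_r(P^*)-o(1)$.

### 4.2 Analysis of arbitrary partitions

Uniformly over nonempty sets $S$,

$$g_r(S)\le y\,(\psi(y)+o(1)). \tag{9}$$

Indeed, $x=(\tau+o(1))y$, and it suffices to check sequences on which $y$ converges in $[0,\infty]$. If $y\to\infty$, use Lemma 3.2(a). If $y\to0$, use part (b) and (6). Otherwise use part (c) and (6).

**Theorem 4.1.** *Assume (1) and $1/k<p\le(1-\xi)p_c$, with $\xi>0$ fixed.*

(a) *Every $P$ with $F_0(P)\ge\max F_0-o(n/L)$ satisfies $d(P,C)=(1-o(1))n$. In particular, every population mean does.*

(b) *The probability that $C$ is a sample mean tends to zero, uniformly in $N\ge1$.*

*Proof.* (a) Choose $y_0>0$ such that $\psi\le(\tau+\psi^*)/2$ on $(0,y_0]$. Let $\varphi$ be the fraction of objects in blocks of $P$ of size at most $y_0L$. By (3) and (9),

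$$F_0(P)\le rk+\frac nL\Big(\psi^*-\varphi\,\frac{\psi^*-\tau}2+o(1)\Big).$$

Comparison with $P^*$ gives $\varphi(\psi^*-\tau)/2\le\zeta\psi^*+o(1)$. Since $\zeta$ is arbitrary, $\varphi\to0$.

There are at most $n/(y_0L)$ other blocks, and each shares at most $m$ objects with the true cluster matched to it. Thus $n-d(P,C)\le\varphi n+mn/(y_0L)=o(n)$.

(b) Choose $\zeta$ with $(1-\zeta)\psi^*>\tau$. Let

$$V=W_0(P^*)-rk-W_r(C)\le W_0(P^*)-W_0(C).$$

By (9), $F_r(C)\le(\tau+o(1))n/L$. With (8), this gives $EV=\Omega(n/L)$.

Deleting row $S$ changes $W_r$ by at most $\max_b(w_{Sb}-r)_+$. By the Efron–Stein inequality and Lemma 3.2(c), both $W_r(C)$ and $W_r(P^*)$ have variance $O(n/L)$. Lemma 3.3 then gives $E|V-EV|=O(\sqrt{n/L})$.

The same bound holds for the average of $N$ copies of $V$. By Markov's inequality, that average is positive with probability $1-O(\sqrt{L/n})$. In that event, $P^*$ is closer to the ensemble than $C$ is. ∎

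The mechanism is as follows. A block of size $\zeta m$ already earns $r$ agreements from noise alone, and it typically earns the next one only at size about $L$. It therefore pays to shrink most blocks and pool the freed objects. This contrasts with the existence problem for random matchings, where equal degrees are optimal [5].

## 5 Consensus above the critical accuracy

Let $p\ge(1+\xi)p_c$. Then $k\theta\to\infty$. Since $\varepsilon$ increases with $\theta$, (2) and (4) give a constant $\tau>\tau_r$ such that

$$\varepsilon\ge\tau m/L . \tag{10}$$

Section 5.1 reduces the optimality of $C$ to four local estimates. Sections 5.2 and 5.3 verify them for large $h$ and for bounded $h$.

### 5.1 Comparison with the true partition

Fix $\eta\in(0,1/2)$. A set $S$ is *near* $G_a$ if $|S\triangle G_a|\le\eta m$. It is *far* if it is near no true cluster. A set is near at most one cluster, and two disjoint sets cannot be near the same cluster.

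A family of disjoint sets is *regular* if none of its rows is far. We call its row near $G_a$ row $a$. A regular family is *pure* if each row $a$ is contained in $G_a$.

**Lemma 5.1.** *Suppose that $\rho,\mu,\nu\ge0$ and $\gamma>0$ satisfy the following conditions.*

1. *Every nonempty far set satisfies $g_\rho(S)\le\mu|S|+\nu$.*
2. *In a regular family, deleting from row $a$ an object outside $G_a$ lowers $F_\rho$ by at most $\mu$.*
3. *In a pure family, adding to row $a$ a missing object of $G_a$ raises $F_\rho$ by at least $\mu+\gamma$.*
4. *In a pure family without row $a$, adding $G_a$ as a row raises $F_\rho$ by at least $\mu m+\nu+\gamma$.*

*Then $F_\rho(C)\ge F_\rho(P)+\gamma$ for every $P\in\mathbb P$ other than $C$.*

*Proof.* Suppose $\ell$ true clusters have no near block in $P$. Then $P$ has at most $\ell$ far blocks. Delete them. Next delete, one at a time, the objects of each row $a$ that lie outside $G_a$. Let $Q$ be the resulting pure family, and let $z$ be the total number of deleted objects. Conditions 1 and 2 give $F_\rho(P)\le F_\rho(Q)+\mu z+\nu\ell$.

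Now complete the rows of $Q$ and add the $\ell$ absent clusters. Since $P\ne C$, at least one step is needed. Conditions 3 and 4 give $F_\rho(C)\ge F_\rho(Q)+\mu z+\nu\ell+\gamma$. ∎

### 5.2 Strong experts

Let $h>H$, where $H=H(r)$ is a sufficiently large constant. Take

$$\rho=0,\quad\eta=\tfrac1{100},\quad\mu=\tfrac\theta2,\quad\nu=h\big(\tfrac12-\tfrac\eta{12}\big),\quad\gamma=0.4\,\theta .$$

*Condition 1.* Let $u=\max_bs_b$ and $D=s+m-2u>\eta m$. Then $s+m\le D+2m\le3D/\eta$, so $u\le(s+m)(\frac12-\frac\eta6)$. The variances of the $A_b$ sum to at most $\theta s$. Lemma 3.1 therefore gives

$$g_0(S)\le\theta u+\sqrt{\theta s}+B\Big(1+\frac sm\Big)\le\theta(s+m)\Big(\frac12-\frac\eta6+\frac1{2\sqrt h}+\frac Bh\Big)\le\mu s+\nu .$$

For the next two conditions, consider row $a$ of a regular family. Let $X$ be the largest other entry in the row of cell $(a,a)$ plus the largest other entry in its column. Call $(a,a)$ *dominant* if $w_{aa}>X$. By an exchange, a dominant cell belongs to every optimal matching.

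Lemma 3.1 gives $EX\le2\eta h+2B$, so $\Pr(X\ge h/2)\le4\eta+4B/h$. Chebyshev's inequality for $A_{aa}$ gives $\Pr(w_{aa}<h/2)\le5/h$. Thus $(a,a)$ is dominant with probability at least $0.9$.

*Condition 2.* Call an object *pivotal* if deleting it lowers $W_0$. The decrease is then one, and the object's cell lies in every optimal matching. Let $j\notin G_a$ belong to row $a$, which has size $s$.

If $j$ is informed and pivotal, the table without $j$ has an optimal matching that avoids $(a,a)$. Then $(a,a)$ is not dominant in that table, which is independent of $j$. This case has probability at most $0.1\theta$.

Next condition on the set $I$ of uninformed objects in row $a$. Its members are exchangeable, and its pivotal members all lie in one cell. By Lemma 3.1, each member is pivotal with probability at most $B/|I|$. Symmetry also gives $E[\mathbf 1\{j\in I\}/|I|]\le1/s$, with the ratio read as zero when $I$ is empty. So $j$ is uninformed and pivotal with probability at most $B/s\le2B\theta/h$. The two cases together have probability at most $\mu$.

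*Condition 3.* The value rises by one if the new object is informed and $(a,a)$ was dominant. The expected gain is at least $0.9\theta=\mu+\gamma$.

*Condition 4.* Take an optimal matching of the old table, remove its cell in column $a$ if it has one, and insert $(a,a)$. By Lemma 3.1, the expected gain is at least $h-B$. For large $H$, this exceeds $h-\eta h/12+\gamma=\mu m+\nu+\gamma$.

Since $\gamma\ge0.4H/m\ge k^{-2}$, Lemma 5.1 gives $F_0(C)\ge F_0(P)+k^{-2}$ for all $P\ne C$.

### 5.3 Weak experts

Now let $h\le H$, with $H$ as fixed above. Take $\rho=r$, $\nu=0$ and $\eta=c_1/(10K)$. By (10) and $\varepsilon\le H$,

$$\delta=o(\varepsilon),\qquad\delta\le(\varepsilon/\tau)^{r+1}=O(\varepsilon^2).$$

The sharp constant enters through the next lemma.

**Lemma 5.2.** *There is a constant $c_2>0$ such that, for large $k$, every nonempty far set satisfies $g_r(S)\le t(\varepsilon+\delta-c_2\varepsilon^2)$.*

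*Proof.* Otherwise there are far sets, along a subsequence, with

$$g_r(S)\ge t(\varepsilon+\delta)-o(t\varepsilon^2)\ge(1-o(1))x. \tag{11}$$

We may assume that $h$ and $x$ converge in $[0,\infty]$. By (10), $y\le x/\tau$.

If $x\to\infty$, Lemma 3.2(a) contradicts (11).

If $h\to0$ and $x\to x_0\in(0,\infty)$, Lemma 3.2(c) and (6) give

$$\limsup g_r(S)\le1-\exp\big(-x_0-(x_0/\tau)^{r+1}\big)<x_0 .$$

The last inequality is trivial for $x_0\ge1$, and it follows from $\tau>\tau_r$ for $x_0<1$. This also contradicts (11).

In the remaining cases $x$ is bounded, and either $x\to0$ or $\lim h>0$. In the latter case $y=xm/(\varepsilon L)=o(x)$. So in both cases $y^{r+1}=o(x)$. Lemma 3.2(b), (6) and (11) then force

$$\sum_bt_b(1-t_b)=o(t).$$

Choose $\sigma\to0$ so slowly that this sum is $o(\sigma t)$. Let $J=\{b:t_b\ge1-\sigma\}$. Then $\sum_{b\notin J}t_b=o(t)$, so $J$ is nonempty and $t\sim|J|$. If $|J|=1$ along a subsequence, $S$ is eventually near a true cluster. Hence $|J|\ge2$ for large $k$.

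Let $R$ count the $b\in J$ with $A_b>r$. These events are independent, and $M\le\sum_b(A_b-r)_+-\mathbf 1\{R\ge2\}$. Since $y^{r+1}=t^{r+1}\delta$, Lemma 3.2(b) gives

$$g_r(S)\le x-\Pr(R\ge2)+t^{r+1}\delta+o(x^2). \tag{12}$$

If $\lim h>0$, then $\Pr(R\ge2)$ is bounded away from zero and the last two terms vanish. This contradicts (11).

Finally, suppose $h\to0$ and $x\to0$. By (4), $\Pr(A_b>r)\sim\varepsilon$ uniformly on $J$. Therefore

$$\Pr(R\ge2)\ge\big(\tfrac12-o(1)\big)t(t-1)\varepsilon^2,\qquad x^2=O\big(t(t-1)\varepsilon^2\big).$$

If $r\ge2$, then $t^{r+1}\delta\le(x/\tau)^{r+1}=o(x^2)$. If $r=1$, then $(t^2-t)\delta\le t(t-1)\varepsilon^2/\tau^2$, and $\tau^2>2$. In either case, (12) gives

$$g_r(S)\le t(\varepsilon+\delta)-\Omega\big(t(t-1)\varepsilon^2\big).$$

Since $t\ge2-o(1)$, this contradicts (11). ∎

Decrease $c_2$ so that $c_2H\le1/2$, and put $\mu=(\varepsilon+\delta-c_2\varepsilon^2)/m$. Then

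$$\frac\varepsilon{2m}\le\mu\le(1+o(1))\frac\varepsilon m .$$

Condition 1 is Lemma 5.2. We verify the other three.

*Condition 2.* Deleting an object costs at most one. It costs nothing unless at least $r$ other objects in its row have its label. Separating informed and uninformed labels bounds the loss by

$$\theta\Big(\eta h+\frac{2m}k\Big)^r+\frac1k\sum_b\Big(\theta s_b+\frac{2m}k\Big)^r .$$

Since $k\theta\to\infty$, the first term is at most $(K\eta+o(1))\varepsilon/m$. The second is $O(h^r/k+\delta/m)=o(\varepsilon/m)$. As $K\eta\le1/10$, the total is at most $\mu$.

*Condition 3.* Let row $a$ have size $u$, where $(1-\eta)m\le u<m$. Column $a$ has a heavy cell outside this row with probability at most $\delta$. Given its informed objects, row $a$ has a heavy cell outside column $a$ with probability at most $\delta$.

Suppose neither happens, at least $r$ old objects of the row are informed, and the new object is informed. Then $W_r$ rises by one. The expected gain is thus at least $(1-\delta)^2\theta\Pr(\mathrm{Bin}(u,\theta)\ge r)$. By a binomial identity and (4),

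$$(u+1)\theta\Pr(\mathrm{Bin}(u,\theta)\ge r)=f(u+1)+r\Pr(\mathrm{Bin}(u+1,\theta)>r)\ge(1+c_1)f(u+1).$$

Each increment of $f$ on $\{0,\dots,m\}$ is at most $\theta h^r\le K\varepsilon/m$. Hence $f(u+1)\ge(1-K\eta)\varepsilon=(1-c_1/10)\varepsilon$. The gain is therefore at least

$$\Big(1+\frac{c_1}2\Big)\frac\varepsilon m\ge\mu+\frac{c_1\varepsilon}{3m}.$$

*Condition 4.* Call a column *clear* if it has no heavy cell in the old table. Column $a$ is clear with probability at least $1-\delta$. Every column is clear with probability at least $1-\delta-(h+m/k)^{r+1}$. These events are independent of the new row.

Let $A$ be the number of informed objects in $G_a$. The gain is at least

$$(A-r)_+\mathbf 1\{a\text{ is clear}\}+\mathbf 1\{A=0\text{ and the new row has a heavy cell in a clear column}\},$$

because the two terms are never both positive. The first term has mean at least $\varepsilon(1-\delta)=\varepsilon-o(\varepsilon^2)$.

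Pass to a subsequence on which $h$ converges. If $\lim h>0$, then $\delta=o(\varepsilon^2)$, and we discard the second term. If $h\to0$, then $\Pr(A=0)\to1$. Given $A=0$, each cell of the new row is heavy with probability $(1+o(1))\delta/k$, and each pair of cells with probability at most $(\delta/k)^2$. By Bonferroni's inequality, the row has a heavy cell with probability $(1+o(1))\delta$. The column of its first heavy cell is clear with probability $1-o(1)$. So the second term has mean at least $(1-o(1))\delta=\delta-o(\varepsilon^2)$.

In both cases the gain is at least $\varepsilon+\delta-o(\varepsilon^2)\ge\mu m+c_2\varepsilon^2/2$.

Lemma 5.1 now applies with $\gamma=\min\{c_1\varepsilon/(3m),\,c_2\varepsilon^2/2\}$. By (10) and $L=o(k)$, we have $\gamma=\omega(k^{-2})$. For $P\ne C$, Lemma 3.3 and (3) give

$$F_0(C)=rk+F_r(C)-k^{-\omega(1)}\ge rk+F_r(P)+k^{-2}\ge F_0(P)+k^{-2}.$$

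Together with Section 5.2, this proves the following theorem.

**Theorem 5.3.** *Assume (1) and $(1+\xi)p_c\le p\le1$, with $\xi>0$ fixed. For large $k$, every $P\in\mathbb P$ other than $C$ satisfies*

$$E\,d(P,Y)\ge E\,d(C,Y)+k^{-2}.$$

*In particular, $C$ is the unique population mean.*

Recall that $mp_c\to0$. Just above the threshold, a typical member therefore leaves almost every true cluster without a single correct label. The population mean is nevertheless exactly right.

### 5.4 Finite ensembles and the critical exponent

By Hoeffding's inequality and $|\mathbb P|\le k^n$, all sample average distances are within $k^{-2}/3$ of their expectations, except with probability $2k^n\exp(-2N/(9k^4n^2))$. Since $n\le k^2$, Theorems 4.1 and 5.3 give the following. We have not optimized the power of $k$.

**Corollary 5.4.** *Assume (1), fix $\xi>0$, and let $N\ge k^{11}$. If $p\ge(1+\xi)p_c$, the unique sample mean is $C$ with probability tending to one. If $1/k<p\le(1-\xi)p_c$, then with probability tending to one every sample mean is at distance $(1-o(1))n$ from $C$.*

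Finally, let $m=\lfloor k^\alpha\rfloor$ with $\frac{r-1}r<\alpha<\frac r{r+1}$. By (2), $p_c$ has order $k^{-\beta(\alpha)}$, where

$$\beta(\alpha)=\frac r{r+1}\Big(\alpha+\frac1{r+1}\Big).$$

| $r$ | range of $\alpha$ | range of $\beta(\alpha)$ |
|---|---|---|
| 1 | $(0,\ 1/2)$ | $(1/4,\ 1/2)$ |
| 2 | $(1/2,\ 2/3)$ | $(5/9,\ 2/3)$ |
| 3 | $(2/3,\ 3/4)$ | $(11/16,\ 3/4)$ |

The exponent jumps by $1/(r(r+1)^2)$ across $\alpha=1-1/r$ for every $r\ge2$. It stays below the chance exponent $1$ and approaches it as $\alpha\to1$. For $\alpha>1$, Proposition 2.1 shows that any fixed factor above chance suffices.

## 6 Conclusion

For equal clusters in the ranges (1), we have determined, to within a factor $1+o(1)$ in the accuracy, when the noise model of [12] has the true partition as its mean under the re-labeled Hamming distance. Above $p_c$, the hypothesis of the convergence theorem of [12] holds. Below $p_c$, large ensembles settle on partitions that misclassify almost every object, although co-association would recover the truth. The threshold remains undetermined for cluster sizes covered by neither (1) nor Proposition 2.1, including the windows around the jumps. Unequal clusters and soft partitions are also not treated here.
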